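\documentclass[11pt]{article}
\usepackage[UKenglish]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=22mm]{geometry}

\newcommand{\Ag}{\mathbf{I}}
\newcommand{\Act}{\mathbf{A}}
\newcommand{\BP}{\mathbf{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\hK}{\hat{\mathcal{K}}}
\newcommand{\tot}{\leftrightsquigarrow}
\newcommand{\lr}[1]{\langle #1\rangle}
\newcommand{\SIG}{\ensuremath{\mathbf{SIG}}}
\newcommand{\SIGs}{\ensuremath{\mathbf{SIG}^{*}}}
\newcommand{\SIGw}{\ensuremath{\mathbf{SIG}^{\omega}}}
\newcommand{\LDELs}{\ensuremath{\mathbf{LDEL}^{*}}}
\newcommand{\code}{\mathit{code}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\T}{\mathbb{T}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
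\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Hidden choices in long runs:\\ A dichotomy for the dynamic epistemic logic of games with iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li and Wang axiomatized a dynamic epistemic logic for the runs of imperfect information games with synchronous perfect recall. Its formulas look only boundedly many moves ahead. We add regular programs and determine, for every finite vocabulary and every fixed model of how the players observe actions, whether the logic of all games, finite or infinite, remains recursively axiomatizable. Say that a choice is hidden if some player cannot tell apart two actions that have the same owner. If there is only one player, or no choice is hidden, then the original axioms together with those of propositional dynamic logic are weakly complete, and validity is decidable. In every other case validity is $\Pi^1_1$-complete. In those cases there is also a finite game whose run model is not regular modulo epistemic bisimulation, which answers a question of Li and Wang. An infinitary proof system is strongly complete in all cases.
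\end{abstract}

\section{Introduction}

\subsection{Knowledge in long plays}

The rules of a game do not by themselves determine what the players know while playing it. Li and Wang \cite{LW15} make this precise by computing the \emph{runs} of a game from its rules, an initial uncertainty, and an \emph{observation model} $\U$ that records which actions each player can tell apart. Their main theorem is that, for every $\U$, a proof system \SIG\ is sound and complete for a language with knowledge operators $\K_i$ and one-move operators $[a]$.

Their games may contain cycles, and many natural statements about such games concern plays of unbounded length. Suppose that player 1 keeps choosing between $a$ and $b$. One may want to say:
\begin{itemize}
\item however she plays, player 2 never learns $\phi$;
\item she can play so that player 2 eventually learns $\phi$.
\end{itemize}
One-move operators cannot express these statements. With the programs of propositional dynamic logic (PDL) they become $[(a\cup b)^*]\neg\K_2\phi$ and $\lr{(a\cup b)^*}\K_2\phi$. Does the completeness theorem survive this extension?

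The answer depends on $\U$. Say that $\U$ \emph{hides a choice} if some player confuses two distinct actions with the same owner. We prove the following (Theorem~\ref{thm:main}).
\begin{itemize}
\item If there is one player, or $\U$ hides no choice, then \SIG\ with the PDL axioms is weakly complete and validity is decidable.
\item Otherwise validity is $\Pi^1_1$-complete, so there is no recursive axiomatization. There is none for finite games either, and a finite game can generate a non-regular run model. The last fact answers the closing question of \cite{LW15}.
\item For every $\U$, adding one infinitary rule gives strong completeness.
\end{itemize}

\subsection{The basic ideas behind the dichotomy}

Suppose that no choice is hidden. Then two different plays from the same initial world are distinguished by everybody. Hence, if the initial uncertainty is tree-shaped, every later level of the run model is a forest of bounded diameter. With one player this holds trivially. The point of a forest is that, if one of its nodes is replaced by a sufficiently similar node, the others can be adjusted to fit. We use this freedom to fulfil the eventualities of a consistent formula one at a time.

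Now suppose that a choice is hidden from player 1 and that there is a second player. Take two initial worlds which player 2 confuses, and in each of them a sequence of plays $c_0,c_1,\dots$. In world $w_0$ we let player 1 confuse $c_0$ with $c_1$, $c_2$ with $c_3$, and so on. In world $w_1$ she confuses $c_1$ with $c_2$, $c_3$ with $c_4$, and so on. This gives a chain
\[
w_0c_0\sim_1 w_0c_1\sim_2 w_1c_1\sim_1 w_1c_2\sim_2 w_0c_2\sim_1\cdots
\]
which grows as the game goes on. The chain and time are the two axes of a grid.

\subsection{Related work}

\begin{itemize}
\item The closest completeness results with iteration that we know are those of Schmidt and Tishkovsky \cite{ST08} and Li \cite{Li19}. They combine PDL with a \emph{single} epistemic or doxastic modality, under commutation axioms such as perfect recall and no miracles. Here there are any finite number of players, private information after each move, and an observation model as a parameter.
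\item Halpern and Vardi \cite{HV89} classify the complexity of logics of knowledge and time, and Halpern, van der Meyden and Vardi \cite{HMV04} axiomatize the linear-time logics among them that admit an axiomatization. From \cite{HMV04} we take the idea that a world far from the root needs to be described less precisely. Our types are essentially van der Meyden's $k$-trees \cite{Mey98}.
\item Products of PDL with multimodal logics are shown decidable by means of quasimodels in \cite{GKWZ03}, and we borrow that method. Ghosh, Ghosh and Schwarzentruber \cite{GGS25} study satisfiability for a multi-agent logic of iterated public observations. In both settings every action is public. Deterministic PDL without knowledge is axiomatized in \cite{BHP82}.
\item Related logics are known to be undecidable, for instance iterated public announcement logic \cite{MM05} and branching-time epistemic logic with perfect recall and concrete observations \cite{Dim08}. Encoding a computation through overlapping views goes back at least to distributed synthesis \cite{PR90}. Our contribution on this side is the exact boundary, for each fixed vocabulary and observation model, together with the exact degree.
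\end{itemize}

\paragraph{Structure of the paper}
Section~\ref{sec:games} recalls the framework and Section~\ref{sec:lang} extends the language. Section~\ref{sec:ax} proves the two completeness theorems. Section~\ref{sec:hidden} treats hidden choices and assembles the classification. Section~\ref{sec:con} lists what remains open.

\section{Game rules, player assumptions and runs}\label{sec:games}

The first two definitions are from \cite{LW15}. Fix a finite non-empty set $\Ag$ of players, a finite non-empty set $\Act=\biguplus_{i\in\Ag}A_i$ of actions, and a finite set $\BP$ of information pieces containing a separate piece $p^a$ for each action $a$. Player $i$ \emph{owns} the actions in $A_i$. Fix also an \emph{observation model} $\U$, that is, an equivalence relation $\tot_i$ on $\Act$ for each player $i$.

\begin{definition}[Game structure, epistemic model]
A \emph{game structure} $\G=(S,R,O)$ consists of a non-empty set $S$, a partial function $R:S\times\Act\to S$ and a function $O:S\times\Ag\to2^{\BP}$. Action $a$ is \emph{available} at $s$ if $R(s,a)$ is defined. We require that the actions available at a state have the same owner, and that $a\in A_i$ is available at $s$ iff $p^a\in O(s,i)$.

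An \emph{epistemic model} $\M=(W,f,\sim)$ over $\G$ consists of a non-empty set $W$, a function $f:W\to S$ and equivalence relations $\sim_i$ on $W$ such that $w\sim_iv$ implies $O(f(w),i)=O(f(v),i)$.
\end{definition}

\begin{definition}[Run model]
The points of the \emph{run model} $\F(\M)$ are the words $wh$, where $w\in W$ and $h\in\Act^*$ can be executed from $f(w)$. The \emph{level} of $wh$ is $|h|$, and $f(wh)$ is the state reached. We write $O(x,i)$ for $O(f(x),i)$. Action $a$ leads from $x$ to $xa$. The relation $\sim_i$ relates only points of equal level. On level 0 it is that of $\M$, and on higher levels
\begin{equation}\label{eq:run}
xa\sim_iyb\iff x\sim_iy,\quad a\tot_ib,\quad O(xa,i)=O(yb,i).
\end{equation}
\end{definition}

Level $k$, if non-empty, is the $k$-fold product update of $\M$ in the sense of \cite{LW15}. It is again an epistemic model over $\G$, and its run model consists of the levels from $k$ onwards.

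\begin{definition}[Tameness]
$\U$ \emph{hides a choice} if $a\tot_ib$ for some player $i$ and some distinct actions $a,b$ with the same owner, who may be $i$. It is \emph{tame} if $|\Ag|=1$ or it hides no choice.
\end{definition}

Tameness is weaker than requiring all actions to be public. For example, a third player may be unable to tell a move of player 1 from a move of player 2.

\section{Language and semantics}\label{sec:lang}

\begin{definition}
The formulas and programs of \LDELs\ are given by
\[
\phi::=\top\mid p_i\mid\neg\phi\mid\phi\wedge\phi\mid\K_i\phi\mid[\pi]\phi,
\qquad
\pi::=a\mid{?\phi}\mid\pi;\pi\mid\pi\cup\pi\mid\pi^*,
\]
where $p\in\BP$, $i\in\Ag$ and $a\in\Act$. The duals of $\K_i$ and $[\pi]$ are $\hK_i$ and $\lr{\pi}$. The \emph{knowledge depth} of a formula is its greatest nesting of knowledge operators, including those in tests. An \emph{$i$-description} is a formula $o_i(B)=\bigwedge_{p\in B}p_i\wedge\bigwedge_{p\notin B}\neg p_i$ with $B\subseteq\BP$.
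\end{definition}

Formulas are evaluated at points of run models. We put $x\Vdash p_i$ iff $p\in O(x,i)$, and $x\Vdash\K_i\phi$ iff $y\Vdash\phi$ for all $y\sim_ix$. Connectives and programs are interpreted as in PDL. A formula is \emph{valid} if it holds at all points of all run models, or equivalently at all their points of level 0. When all programs are single actions this agrees with the semantics of \cite[Section 4]{LW15}.

\begin{example}\label{ex:fmp}
For every $\U$, some satisfiable formulas need infinite games. Consider
\[
[a^*]\Big(\lr{a}\top\wedge\hK_i\lr{a}[a]\bot\wedge\K_i\bigwedge_{b\ne a}[b]\bot\Big).
\]
It is satisfied by taking $a$-chains of all positive lengths, including an infinite one, whose starting points $i$ confuses. Conversely, suppose it holds at $w$ and let $vg\sim_iwa^n$ satisfy $\lr{a}[a]\bot$. By (\ref{eq:run}) and the last conjunct, $g=a^n$. So for each $n$ there is a state from which $a$ can be executed exactly $n+1$ times.
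\end{example}

\section{Two complete axiomatizations}\label{sec:ax}

\subsection{The proof systems}

The system \SIGs\ has the following axioms and rules, for all \LDELs\ formulas. First, it has propositional logic with modus ponens, the S5 axioms for each $\K_i$, and distribution and necessitation for each $\K_i$ and $[\pi]$. Second, it has the interaction axioms of \SIG:
\begin{center}
\begin{tabular}{lll}
\texttt{NM} & $\hK_i\lr{b}(\phi\wedge o)\to[a](o\to\hK_i\phi)$ & ($a\tot_ib$, $o$ an $i$-description)\\
\texttt{PR} & $\lr{a}\hK_i\phi\to\bigvee_{b\tot_ia}\hK_i\lr{b}\phi$\\
\texttt{DET} & $\lr{a}\phi\to[a]\phi$\\
\texttt{EXTURN} & $\neg(\lr{a}\top\wedge\lr{b}\top)$ & ($a,b$ with different owners)\\
\texttt{INFO} & $\lr{a}\top\leftrightarrow p^a_i$ & ($a\in A_i$)\\
\texttt{KE} & $(p_i\to\K_ip_i)\wedge(\neg p_i\to\K_i\neg p_i)$
\end{tabular}
\end{center}
Third, it has Segerberg's axioms:
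\begin{gather*}
[\pi;\pi']\phi\leftrightarrow[\pi][\pi']\phi,\qquad
[\pi\cup\pi']\phi\leftrightarrow[\pi]\phi\wedge[\pi']\phi,\qquad
[?\psi]\phi\leftrightarrow(\psi\to\phi),\\
[\pi^*]\phi\leftrightarrow\phi\wedge[\pi][\pi^*]\phi,\qquad
\phi\wedge[\pi^*](\phi\to[\pi]\phi)\to[\pi^*]\phi .
\end{gather*}
These axioms are complete for PDL with tests \cite{KP81,HKT00}. Hence \SIGs\ proves every formula obtained from a PDL validity by substituting \LDELs\ formulas for its variables.

Following Goldblatt \cite{Gol82}, let \emph{forms} be given by $\eta::=\sharp\mid\phi\to\eta\mid\K_i\eta\mid[a]\eta$, and write $\eta(\psi)$ for the result of replacing $\sharp$ by $\psi$. The system \SIGw\ is \SIGs\ with the rule
\[
(\Omega)\qquad\text{from $\eta([\pi]^n\psi)$ for all $n\in\N$, infer $\eta([\pi^*]\psi)$.}
\]

\begin{proposition}[Soundness]\label{prop:sound}
Both systems are sound, and $\Omega$ preserves truth at each point.
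\end{proposition}
\begin{proof}
\texttt{NM} and \texttt{PR} follow from the two directions of (\ref{eq:run}). \texttt{DET}, \texttt{EXTURN} and \texttt{INFO} follow from the definition of a game structure. \texttt{KE} holds because $x\sim_iy$ implies $O(x,i)=O(y,i)$. The claim about $\Omega$ follows by induction on $\eta$. The rest is standard.
\end{proof}

A \emph{theory} of either system is a set of formulas that contains its theorems and is closed under modus ponens and, in the case of \SIGw, under $\Omega$. It is \emph{maximal} if it contains exactly one of $\phi$ and $\neg\phi$ for each $\phi$. For maximal theories, put $x\sim_iy$ iff $\{\phi\mid\K_i\phi\in x\}\subseteq y$. If $\lr{a}\top\in x$, put $x\cdot a=\{\phi\mid[a]\phi\in x\}$.

\begin{lemma}\label{lem:can}
In either system, every theory omitting $\bot$ extends to a maximal theory. Moreover:
\begin{enumerate}
\item[(C1)] $\sim_i$ is an equivalence relation, and $\K_i\phi\in x$ iff $\phi\in y$ for all $y\sim_ix$.
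\item[(C2)] $x\cdot a$ is maximal when defined, and $\lr{a}\phi\in x$ iff $x\cdot a$ is defined and contains $\phi$.
\item[(C3)] With $R(x,a)=x\cdot a$ and $O(x,i)=\{p\mid p_i\in x\}$, the maximal theories form a game structure. With $\sim_i$ and the identity function they form an epistemic model over it.
\item[(C4)] If $o$ is the $i$-description in $x\cdot a$, then $\hK_i\phi\in x\cdot a$ iff $\hK_i\lr{b}(\phi\wedge o)\in x$ for some $b\tot_ia$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $T$ is a theory, so are $\{\psi\mid\phi\to\psi\in T\}$, $\{\psi\mid\K_i\psi\in T\}$ and $\{\psi\mid[a]\psi\in T\}$. For $\Omega$ this is ensured by the three clauses for forms. The first of these sets adds $\phi$ to $T$, and it omits $\bot$ if $\neg\phi\notin T$.

To extend a theory, enumerate all formulas and, for \SIGw, all instances of $\Omega$. For each formula, add it or its negation consistently. For each instance whose conclusion is missing from the current theory, some premise is missing too; add the negation of that premise. The union is a maximal theory.

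Now (C1) is the usual S5 argument, (C2) follows from \texttt{DET}, and (C3) follows from \texttt{EXTURN}, \texttt{INFO} and \texttt{KE}. In (C4), the direction from right to left is \texttt{NM}. Conversely, if $\hK_i\phi\in x\cdot a$, then $\hK_i(\phi\wedge o)\in x\cdot a$ by \texttt{KE}. So $\lr{a}\hK_i(\phi\wedge o)\in x$, and \texttt{PR} applies.
\end{proof}

\subsection{Completeness of the infinitary system}

\begin{theorem}\label{thm:omega}
For every $\U$, \SIGw\ is strongly complete: if $\phi$ holds at every point where all of $\Gamma$ holds, then $\phi$ belongs to every \SIGw-theory containing $\Gamma$.
\end{theorem}
\begin{proof}
Take the run model of the epistemic model in (C3). For each of its points $x$, the state $f(x)$ is a maximal theory. By Lemma~\ref{lem:can} it suffices to show that $x\Vdash\phi$ iff $\phi\in f(x)$.

We first show by induction on the level of $x$ that, for all $\phi$,
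\begin{equation}\label{eq:K}
\hK_i\phi\in f(x)\iff\phi\in f(y)\text{ for some }y\sim_ix.
\end{equation}
On level 0 this is (C1). Let $o$ be the $i$-description in $f(xa)$. By (C4), the induction hypothesis and (C2), we have $\hK_i\phi\in f(xa)$ iff there are $y\sim_ix$ and $b\tot_ia$ with $\phi\wedge o\in f(yb)$. By (\ref{eq:run}), this is the right side of (\ref{eq:K}) for $xa$.

Now argue by simultaneous induction on formulas and programs. The claim for a program $\pi$ is that, for all $\psi$, we have $[\pi]\psi\in f(x)$ iff $\psi\in f(y)$ for every $y$ reachable from $x$ by $\pi$. Actions are handled by (C2), and tests, composition and union by their axioms. For iteration, the unfolding axiom and $\Omega$ show that $[\pi^*]\psi\in f(x)$ iff $[\pi]^n\psi\in f(x)$ for all $n$. Knowledge is handled by (\ref{eq:K}).
\end{proof}

\begin{remark}
When all programs are single actions, the same proof needs neither $\Omega$ nor Segerberg's axioms, and gives the completeness theorem of \cite{LW15}.
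\end{remark}

\subsection{Quasimodels}

We turn to \SIGs. By Example~\ref{ex:fmp} we cannot aim for a finite game. We aim instead for a structure that describes a single move, which we shall repeat.

A \emph{frame} is a set with an equivalence relation $\sim_i$ for each player, and a \emph{homomorphism} is a map preserving these relations. Let $L$ be a finite set of labels, where each $\ell\in L$ determines a set $\ell(i)\subseteq\BP$ for each player $i$.

\begin{definition}[Step frame]
A \emph{step frame} is a frame $X$ with a labelling $\lambda:X\to L$ and partial functions $\lambda_a:X\to L$ for $a\in\Act$. Action $a$ is \emph{enabled} at $x$ if $\lambda_a(x)$ is defined. The \emph{successor} $X'$ is the frame of all pairs $(x,a)$ with $a$ enabled at $x$. The pair $(x,a)$ has label $\lambda_a(x)$, and
\[
(x,a)\sim_i(y,b)\iff x\sim_iy,\quad a\tot_ib,\quad\lambda_a(x)(i)=\lambda_b(y)(i).
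\]
\end{definition}

The \emph{$0$-type} of a point of a labelled frame is its label. Its \emph{$(r+1)$-type} consists of its $r$-type and, for each $i$, the set of $r$-types occurring in its $\sim_i$-class. There are finitely many $r$-types, and they can be listed effectively.

For points of possibly different frames, write $x\approx_ry$ if they have the same $r$-type. Write $x\approx_r^iy$ if, in addition, the same $r$-types occur in their $\sim_i$-classes. Thus ${\approx_{r+1}}\subseteq{\approx^i_r}\subseteq{\approx_r}$. The \emph{extended} $r$-type of a point of a step frame is its $r$-type for the labelling $x\mapsto(\lambda(x),(\lambda_a(x))_{a\in\Act})$.

\begin{lemma}\label{lem:types}
(a) If $x\approx_r^iy$ and $x'\sim_ix$, then $x'\approx_r^iy'$ for some $y'\sim_iy$.

(b) The $r$-type of $(x,a)$ is determined effectively by $a$ and the extended $r$-type of $x$.
\end{lemma}
\begin{proof}
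For (a), take $y'\sim_iy$ with $y'\approx_rx'$. The $\sim_i$-classes of $x'$ and $y'$ are those of $x$ and $y$.

Part (b) is by induction on $r$, the case $r=0$ being immediate. The $\sim_i$-class of $(x,a)$ consists of the pairs $(y,b)$ with $y\sim_ix$, $b\tot_ia$ and $\lambda_b(y)(i)=\lambda_a(x)(i)$. The extended $r$-type of $y$ determines $\lambda_b(y)$ and the $r$-type of $(y,b)$. The set of extended $r$-types of the points $y\sim_ix$ is part of the extended $(r+1)$-type of $x$.
\end{proof}

For the rest of this section, fix a formula $\phi_0$ and a bound $d\geq1$ on its knowledge depth. We write $\equiv$ for $\approx_{3d}$. Let $\Sigma$ consist of all atoms $p_i$ and all subformulas of $\phi_0$, including those in tests.

For each $[\pi]\psi\in\Sigma$, read $\pi$ as a regular expression whose letters are actions and outermost tests, and choose a nondeterministic finite automaton for it. Let $Q$ be the disjoint union of the state sets of these automata. For a state $q$ of the automaton for $[\pi]\psi$ we make three definitions.
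\begin{itemize}
\item A \emph{move} is a tuple $(q,\chi,a,q')$ such that the automaton can pass from $q$ to $q'$ by reading some tests followed by $a$, where $\chi$ is the conjunction of the set of formulas tested.
\item The \emph{goal} $\gamma_q$ is $\neg\psi\wedge\bigvee\chi$. Here $\chi$ ranges over the conjunctions obtained in the same way from the sequences of tests that lead from $q$ to a final state.
\item $e_q$ is $\lr{\pi_q}\neg\psi$, where $\pi_q$ is a program for the language accepted from $q$.
\end{itemize}
There are finitely many moves. All the formulas $\chi$ and $\gamma_q$ are Boolean combinations of proper subformulas of $[\pi]\psi$.

A \emph{$q$-path} from $x_0$ is a sequence $x_0,\dots,x_s$ with moves $(q_k,\chi_k,a_k,q_{k+1})$ for $k<s$, such that $q_0=q$, action $a_k$ leads from $x_k$ to $x_{k+1}$, $\chi_k$ holds at $x_k$, and $\gamma_{q_s}$ holds at $x_s$. In any PDL model, $e_q$ holds exactly where a $q$-path starts. Completeness of PDL therefore gives, in \SIGs:
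\begin{enumerate}
\item[(P1)] $\vdash\neg[\pi]\psi\leftrightarrow e_q$, where $q$ is the initial state for $[\pi]\psi$.
\item[(P2)] $\vdash e_q\leftrightarrow\gamma_q\vee\bigvee_{(q,\chi,a,q')}(\chi\wedge\lr{a}e_{q'})$.
\item[(P3)] If $\vdash\gamma_q\to\theta_q$ for all states and $\vdash\chi\wedge\lr{a}\theta_{q'}\to\theta_q$ for all moves, then $\vdash e_q\to\theta_q$ for all $q$.
\end{enumerate}
For (P3), let $\Theta$ be the conjunction of the premises. Then $[(\bigcup_{a\in\Act}a)^*]\Theta\to(e_q\to\theta_q)$ is an instance of a PDL validity, and necessitation applies.

A label is now a set $\ell\subseteq\Sigma\cup Q$ that respects $\top$, $\neg$ and $\wedge$ on $\Sigma$, and that contains $[\pi]\psi\in\Sigma$ iff it omits the corresponding initial state. We put $\ell(i)=\{p\mid p_i\in\ell\}$, and write $\ell\models\chi$ for Boolean combinations $\chi$ of members of $\Sigma$.

\begin{definition}[Quasimodel]
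A \emph{quasimodel} for $\phi_0$ is a step frame $X$ with these labels such that:
\begin{enumerate}
\item[(Q1)] $\phi_0\in\lambda(x)$ for some $x$.
\item[(Q2)] $x\sim_iy$ implies $\lambda(x)(i)=\lambda(y)(i)$. For $\K_i\psi\in\Sigma$, we have $\K_i\psi\in\lambda(x)$ iff $\psi\in\lambda(y)$ for all $y\sim_ix$.
\item[(Q3)] The actions enabled at $x$ have the same owner, and $a\in A_i$ is enabled at $x$ iff $p^a_i\in\lambda(x)$.
\item[(Q4)] $q\in\lambda(x)$ iff either $\lambda(x)\models\gamma_q$, or some move $(q,\chi,a,q')$ has $\lambda(x)\models\chi$, $a$ enabled at $x$, and $q'\in\lambda_a(x)$.
\item[(Q5)] Every point of $X'$ is $\equiv$-equivalent to a point of $X$.
\item[(Q6)] If $q\in\lambda(x)$, there are $z_0,\dots,z_s\in X$ and moves $(q_k,\chi_k,a_k,q_{k+1})$ for $k<s$ such that
\[
q_0=q,\quad z_0\equiv x,\quad\lambda(z_k)\models\chi_k,\quad(z_k,a_k)\equiv z_{k+1},\quad\lambda(z_s)\models\gamma_{q_s}.
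\]
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:quasi}
If $\phi_0$ is \SIGs-consistent, then it has a quasimodel.
\end{lemma}
\begin{proof}
Let $X$ be the frame of maximal \SIGs-theories. Put $\lambda(x)=(x\cap\Sigma)\cup\{q\mid e_q\in x\}$ and $\lambda_a(x)=\lambda(x\cdot a)$. Lemma~\ref{lem:can}, (P1) and (P2) show that these are labels and that (Q1)--(Q4) hold. By induction on $r$, using (C1), each $r$-type is defined on $X$ by membership of a single formula.

We claim that $(x,a)\approx_rx\cdot a$ for all $r$, which gives (Q5). The case $r=0$ holds by definition. For the step, let $\theta$ define an $r$-type and let $o$ be the $i$-description in $x\cdot a$. This type occurs in the $\sim_i$-class of $x\cdot a$ iff $\hK_i\theta\in x\cdot a$. By (C4), (C1) and (C2), this holds iff $\theta\wedge o\in y\cdot b$ for some $y\sim_ix$ and $b\tot_ia$. Equivalently, $y\cdot b$ has the type for some $(y,b)\sim_i(x,a)$. Since $y\cdot b\approx_r(y,b)$ by the induction hypothesis, the claim follows.

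Let $Y_q$ be the set of points $x$ that satisfy the conclusion of (Q6) for $q$. It is a union of $\equiv$-classes, so it is defined by a formula $\theta_q$. Taking $s=0$ shows that every $x$ containing $\gamma_q$ lies in $Y_q$. Suppose that $(q,\chi,a,q')$ is a move and $\chi\wedge\lr{a}\theta_{q'}\in x$. Then $x\cdot a\in Y_{q'}$. As $(x,a)\equiv x\cdot a$, we can put $x$ in front of a witnessing sequence for $x\cdot a$, so $x\in Y_q$. Thus the premises of (P3) belong to all maximal theories and are theorems. Hence $\vdash e_q\to\theta_q$, which is (Q6).
\end{proof}

\begin{lemma}\label{lem:dec}
It is decidable whether $\phi_0$ has a quasimodel.
\end{lemma}
\begin{proof}
Given a quasimodel $X$, let $\bar x$ be the extended $3d$-type of $x$. Give $\bar x$ the values of $\lambda$ and $\lambda_a$ at $x$. Put $\bar x\sim_i\bar y$ iff the same extended $(3d-1)$-types occur in the $\sim_i$-classes of $x$ and $y$. This defines a step frame of computably bounded size.

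By induction on $r\leq3d$, the points $\bar x$ and $x$ have the same extended $r$-type. Indeed, $y\sim_ix$ implies $\bar y\sim_i\bar x$. Conversely, if $\bar y\sim_i\bar x$, then $y$ has the extended $(3d-1)$-type of some $y'\sim_ix$.

So $\bar x\equiv x$, and $(\bar x,a)\equiv(x,a)$ by Lemma~\ref{lem:types}(b). It follows that (Q1)--(Q6) pass to the new frame. On a finite step frame these conditions are decidable, (Q6) being a reachability test. So a bounded search suffices.
\end{proof}

\subsection{From quasimodels to games}

In this subsection $\U$ is tame and $X$ is a quasimodel for $\phi_0$.

A \emph{reduced path} of length $s$ in a frame is a sequence $x_0\sim_{i_1}x_1\sim_{i_2}\cdots\sim_{i_s}x_s$ in which consecutive points are distinct and consecutive players are distinct. A frame is \emph{thin} if it has no reduced path of length greater than $2d$. The \emph{incidence graph} of a frame joins each point to the pairs $(i,C)$ such that $C$ is its $\sim_i$-class. A cycle in this graph yields arbitrarily long reduced paths. So the incidence graph of a thin frame is a forest.

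\begin{lemma}[Transfer]\label{lem:transfer}
Let $Y$ be thin and let $\alpha$ be a homomorphism from $Y$ to $X$ or to $X'$. There is a homomorphism $\beta:Y\to X$ with $\beta(y)\approx_d\alpha(y)$ for all $y$. Given $x\in Y$ and $z\in X$ with $z\equiv\alpha(x)$, we can also arrange that $\beta(x)=z$.
\end{lemma}
\begin{proof}
Root each tree of the incidence graph at a point, using $x$ for its own tree. Send each root $y$ to a point of $X$ that is $\equiv$-equivalent to $\alpha(y)$, using (Q5) if necessary, and send $x$ to $z$.

Any other point $y$ has a parent $(i,C)$, which has a parent $y^-$. The reduced path from the root to $y$ has some length $s\leq2d$. Suppose inductively that $\beta(y^-)\approx_{3d-s+1}\alpha(y^-)$. Since $\alpha(y)\sim_i\alpha(y^-)$, we can choose $\beta(y)\sim_i\beta(y^-)$ with $\beta(y)\approx_{3d-s}\alpha(y)$. Each class consists of its parent and its children, so $\beta$ is a homomorphism.
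\end{proof}

Our initial worlds come from the frame $\T$ of all words $(i_1,n_1)\cdots(i_s,n_s)$ over $\Ag\times\N$ such that $s\leq d$ and consecutive players are distinct. If $|u|<d$ and $u$ does not end with player $i$, then
\[
C(u,i)=\{u\}\cup\{u(i,n)\mid n\in\N\}
\]
is a $\sim_i$-class. All other classes are singletons. The incidence graph of $\T$ is a tree and each word is at most $d$ steps from the empty word $\epsilon$. So $\T$ is thin.

Each word $w$ has a \emph{precision} $\simeq_w$. It is $\approx_d$ if $w=\epsilon$, and $\approx^i_{d-|w|}$ if $w$ ends with player $i$. Then ${\approx_d}\subseteq{\simeq_w}\subseteq{\approx_0}$, and
\begin{equation}\label{eq:prec}
{\simeq_w}\subseteq{\simeq_{u(i,n)}}\quad\text{for all }w\in C(u,i)\text{ and }n\in\N.
\end{equation}

\begin{definition}[Approximation]
An \emph{approximation} of height $N$ consists of a finite, non-empty, prefix-closed set $W\subseteq\T$, a set $D\supseteq W$ of points $wh$ with $w\in W$, $h\in\Act^*$ and $|h|\leq N$, and a map $\beta:D\to X$. The \emph{label} of $x\in D$ is $\ell_x=\lambda(\beta(x))$. The relations $\sim_i$ on $D$ are those of $\T$ on level 0. On higher levels they are defined by (\ref{eq:run}), with $O(x,i)=\ell_x(i)$. We require:
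\begin{enumerate}
\item[(A1)] $xa\in D$ iff $x\in D$, the level of $x$ is below $N$, and $a$ is enabled at $\beta(x)$.
\item[(A2)] If $x=wh$ and $xa\in D$, then $\beta(xa)\simeq_w(\beta(x),a)$.
\item[(A3)] $\beta$ is a homomorphism.
\end{enumerate}
An \emph{extension} is an approximation of at least the same height that contains all these points, with the same labels. The map $\beta$ itself may change.
\end{definition}

The following lemma is the only place where tameness enters. Its proof uses only (A1) and (Q3), so it also applies to a level whose points and labels are known but on which $\beta$ has yet to be defined.

\begin{lemma}\label{lem:thin}
If $|\Ag|\geq2$, then $wh\sim_iwg$ implies $h=g$. In all cases, each level of an approximation is thin.
\end{lemma}
\begin{proof}
Suppose $wh\sim_iwg$ and $h\neq g$. At the first difference, two distinct $\tot_i$-related actions are enabled at the same point. They have the same owner by (Q3), so $\U$ hides a choice. This is excluded when $|\Ag|\geq2$. In that case, therefore, the map $wh\mapsto w$ sends reduced paths to reduced paths of $\T$. When $|\Ag|=1$, reduced paths have length at most 1.
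\end{proof}

\begin{lemma}[Growth]\label{lem:grow}
Every approximation of height $N$ has an extension of height $N+1$. Moreover, let $x$ be a point of level $N$ and let $z\in X$.
\begin{enumerate}
\item[(a)] If $z\equiv\beta(x)$, some extension of height $N$ maps $x$ to $z$.
\item[(b)] If $z\equiv(\beta(x),a)$, some extension of height $N+1$ maps $xa$ to $z$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), apply Lemma~\ref{lem:transfer} to level $N$, with $\alpha$ the restriction of $\beta$. Labels and (A2) are preserved because $\approx_d$ refines every precision.

For the other claims, add the points $yb$ demanded by (A1), with labels $\lambda_b(\beta(y))$. By (A3) and (\ref{eq:run}), the map $yb\mapsto(\beta(y),b)$ is a homomorphism from the new level to $X'$. The new level is thin, so Lemma~\ref{lem:transfer} defines $\beta$ on it.
\end{proof}

\begin{lemma}[Witnesses for programs]\label{lem:prog}
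If $q\in\ell_x$, then some extension contains a $q$-path from $x$, where tests and goals are evaluated in the labels.
\end{lemma}
\begin{proof}
By (A2), $\ell_{ya}=\lambda_a(\beta(y))$. So by (Q4) we can follow moves from $x$, keeping the current automaton state in the current label, until a goal is met or the top level is reached. In the second case, let $y$ be the point reached and $q'\in\ell_y$ the current state. Apply (Q6) to $\beta(y)$ and $q'$ to obtain $z_0,\dots,z_s$. Use Lemma~\ref{lem:grow}(a) to map $y$ to $z_0$. Then use (b) repeatedly to map $ya_0\cdots a_{k-1}$ to $z_k$. This completes the path.
\end{proof}

\begin{lemma}[Witnesses for knowledge]\label{lem:know}
Let $x=wh\in D$ with $|w|<d$, and let $\K_i\psi\in\Sigma\setminus\ell_x$. Then some extension contains a point $y\sim_ix$ with $\psi\notin\ell_y$.
\end{lemma}
\begin{proof}
Since $|w|<d$, the word $w$ belongs to a class $C(u,i)$. Add to $W$ a new word $v=u(i,n)$. We keep the height, and keep $\beta$ on the old points. By (\ref{eq:prec}), condition (A2) holds with precision $\simeq_v$ for all old descendants of members of $C(u,i)$. Note that Lemma~\ref{lem:types}(a) applies to $\simeq_v$.

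\emph{Step 1: a history for the witness.} Write $h=a_1\cdots a_s$ and $x_k=wa_1\cdots a_k$. By (Q2), choose $z_s\sim_i\beta(x_s)$ with $\psi\notin\lambda(z_s)$. Suppose that $z_k\sim_i\beta(x_k)$ has been chosen, where $k\geq1$. Since $\beta(x_k)\simeq_v(\beta(x_{k-1}),a_k)$, Lemma~\ref{lem:types}(a) gives a point
\[
(z_{k-1},b_k)\sim_i(\beta(x_{k-1}),a_k)\quad\text{with}\quad(z_{k-1},b_k)\simeq_vz_k.
\]
In particular $z_{k-1}\sim_i\beta(x_{k-1})$ and $b_k\tot_ia_k$. Add the points $y_k=vb_1\cdots b_k$ for $0\leq k\leq s$, with $\beta(y_k)=z_k$. They satisfy (A2). By (Q2) and (\ref{eq:run}) we have $y_k\sim_ix_k$. As also $\beta(y_k)\sim_i\beta(x_k)$, the map $\beta$ still preserves $\sim_i$. The witness is $y_s$.

\emph{Step 2: the other descendants of $v$.} We proceed level by level, up to the given height. Once a level is complete, (A1) and (A2) determine the points and labels of the next level, and hence its relations. We define $\beta$ on its remaining points $yb$ one at a time.

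If $\beta$ is not yet defined anywhere in the $\sim_i$-class of $yb$, use (Q5) to choose $\beta(yb)\equiv(\beta(y),b)$. Otherwise it is defined at some $y'b'\sim_iyb$. That point descends from a member of $C(u,i)$, and $\beta$ preserves $\sim_i$ on the previous level. Hence
\[
\beta(y'b')\simeq_v(\beta(y'),b')\sim_i(\beta(y),b).
\]
By Lemma~\ref{lem:types}(a) we can choose $\beta(yb)\sim_i\beta(y'b')$ with $\beta(yb)\simeq_v(\beta(y),b)$. In both cases (A2) holds and $\sim_i$ is preserved.

Finally, let $j\neq i$ be another player. Since the old set $W$ was prefix-closed, $v$ is alone in its $\sim_j$-class in $W\cup\{v\}$. By Lemma~\ref{lem:thin}, every descendant of $v$ is then alone in its $\sim_j$-class. So $\beta$ also preserves $\sim_j$.
\end{proof}

\begin{proposition}\label{prop:model}
If $\U$ is tame and $\phi_0$ has a quasimodel, then $\phi_0$ is satisfiable.
\end{proposition}
\begin{proof}
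By (Q1), start with the approximation of height 0 that has $W=\{\epsilon\}$ and $\phi_0\in\ell_\epsilon$. Build a chain of extensions of unbounded height, in which Lemmas~\ref{lem:prog} and~\ref{lem:know} are eventually applied to every point and every state or formula to which they apply. There are only countably many such tasks, and extensions preserve witnesses.

Let $W$ and $D$ be the unions along the chain. Take $D$ as the set of states, with $R(x,a)=xa$ whenever $xa\in D$, and $O(x,i)=\ell_x(i)$. By (A1) and (Q3) this is a game structure. By (A3) and (Q2), $W$ with the inclusion map is an epistemic model over it. Its run model is $D$ with the relations already defined.

We show by induction on $\phi\in\Sigma$ that, if $x=wh$ and $\phi$ has knowledge depth at most $d-|w|$, then $x\Vdash\phi$ iff $\phi\in\ell_x$. Atoms and connectives are immediate.

Let $\phi=\K_i\psi$. Then $|w|<d$. Every $vg\sim_ix$ has $|v|\leq|w|+1$, so the induction hypothesis applies to $\psi$ at $vg$. If $\phi\in\ell_x$, then $\psi$ belongs to the labels of all these points, by (A3) and (Q2). If $\phi\notin\ell_x$, then Lemma~\ref{lem:know} has supplied one whose label omits $\psi$.

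Let $\phi=[\pi]\psi$, with initial state $q$. Actions do not change $w$, so the induction hypothesis applies to $\psi$ and to the tests of $\pi$ at all points reachable from $x$ by actions. Thus $x\nVdash\phi$ iff there is a $q$-path from $x$ in the sense of the labels. Such a path implies $q\in\ell_x$, by applying (Q4) backwards along it. The converse is ensured by Lemma~\ref{lem:prog}. Finally, $q\in\ell_x$ iff $\phi\notin\ell_x$.

In particular $\epsilon\Vdash\phi_0$.
\end{proof}

\begin{theorem}\label{thm:tame}
If $\U$ is tame, then \SIGs\ proves exactly the valid \LDELs\ formulas, and validity is decidable.
\end{theorem}
\begin{proof}
A consistent formula has a quasimodel (Lemma~\ref{lem:quasi}). A formula with a quasimodel is satisfiable (Proposition~\ref{prop:model}). A satisfiable formula is consistent (Proposition~\ref{prop:sound}). So the three properties coincide, and they are decidable by Lemma~\ref{lem:dec}.
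\end{proof}

\section{Hidden choices}\label{sec:hidden}

Suppose now that $\U$ is not tame. Then there are at least two players, and some player confuses distinct actions $a,b$ with the same owner $m$. Take this player and one other. If the other distinguishes $a$ from $b$, call them 1 and 2 respectively. If both confuse $a$ with $b$, name them so that $m\neq2$. Thus
\begin{equation}\label{eq:players}
a\tot_1b,\qquad\text{and}\qquad a\not\tot_2b\ \text{ or }\ m\neq2.
\end{equation}
We use only the actions $a,b$ and the pieces $p^a,p^b$, so no further assumption on the vocabulary is needed.

A \emph{tile system} consists of tiles $1,\dots,t$ and binary relations $H,V$ on them. A \emph{tiling} is a map $\tau:\N^2\to\{1,\dots,t\}$ with $(\tau(k,n),\tau(k+1,n))\in H$ and $(\tau(k,n),\tau(k,n+1))\in V$ for all $k,n$. We use two known facts.
\begin{enumerate}
\item[(T1)] The existence of a tiling with $\tau(0,n)=1$ for infinitely many $n$ is $\Sigma^1_1$-complete \cite{Har86}.
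\item[(T2)] The systems that have a tiling periodic in both directions, and the systems that have no tiling, are recursively inseparable \cite{GK72}; see also \cite[Section 3.1]{BGG97}.
\end{enumerate}

\subsection{A grid from two initial worlds}

The \emph{main histories} are the words $a^k$ and $c(k,n)=a^kba^n$, for $k,n\in\N$. For fixed $k$, the words $c(k,n)$ form \emph{column} $k$. Write $\bar k$ for $k\bmod2$.

For $\rho\in\{0,1\}$, call $c(k,n)$ \emph{$\rho$-marked} if either $\bar k=\rho$ and $n=1$, or $\bar k\neq\rho$ and $n=0$. No word $a^k$ is marked. Each column has exactly one $\rho$-marked history. Two distinct columns have their $\rho$-marks at the same level iff they are columns $k$ and $k+1$ with $\bar k=\rho$. We then call them \emph{$\rho$-partners}. For a main history $h$, put
\[
B^\rho_1(h)=\begin{cases}\{p^a\}&\text{if $h$ is $\rho$-marked,}\\\{p^a,p^b\}&\text{otherwise,}\end{cases}
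\qquad
B_2(h)=\begin{cases}\{p^b\}&\text{if $m\neq2$ and $h$ ends in $b$,}\\\{p^a,p^b\}&\text{otherwise.}\end{cases}
\]

\begin{definition}[The game of a tiling]
Given a tiling $\tau$, the game $\G_\tau$ has \emph{main states} $(\rho,h)$, for $\rho\in\{0,1\}$ and $h$ a main history, and \emph{tail states} $d_0,\dots,d_{2t+1}$. Its transitions are as follows.
\begin{itemize}
\item Action $a$ leads from $(\rho,h)$ to $(\rho,ha)$, and from $d_{j+1}$ to $d_j$.
\item Action $b$ leads from $(\rho,a^k)$ to $(\rho,a^kb)$, and from $(\rho,c(k,n+2))$ to $d_{2\tau(k,n)+\bar k}$.
\item For $n\leq1$, action $b$ leads from $(\rho,c(k,n))$ to $d_0$, except that it is unavailable if $m=1$ and $c(k,n)$ is $\rho$-marked.
\end{itemize}
At every state, player $m$ receives the pieces for the available actions. At $(\rho,h)$, players 1 and 2 receive $B^\rho_1(h)$ and $B_2(h)$; this agrees with the previous sentence if one of them is $m$. All other values of $O$ are empty.

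The epistemic model $\M_\tau$ has two worlds $w_0,w_1$, with $f(w_\rho)=(\rho,\epsilon)$. Player 2 confuses them, and the other players do not.
\end{definition}

\begin{lemma}\label{lem:classes}
In $\F(\M_\tau)$:
\begin{enumerate}
\item[(a)] For a main history $h$, the $\sim_2$-class of $w_\rho h$ is $\{w_0h,w_1h\}$.
\item[(b)] For $n\geq2$, the $\sim_1$-class of $w_\rho c(k,n)$ consists of this point and, if column $k$ has a $\rho$-partner, the point $w_\rho h$ of the same level with $h$ in the partner column.
\end{enumerate}
\end{lemma}
\begin{proof}
In each case the player receives $p^b$ at the given point, and nobody receives $p^b$ at a tail state. So only main histories occur in the class.

For (a), $B_2$ does not depend on $\rho$. By (\ref{eq:players}), player 2 can tell whether and when $b$ was played, either by observing the action or through $B_2$.

For (b), player 1 knows $\rho$ and confuses $a$ with $b$. So she confuses two main histories of equal length iff their $\rho$-marked prefixes have the same lengths. Since $n\geq2$, the mark of column $k$ has already been passed, and the claim follows.
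\end{proof}

We now describe this structure by a formula. For a tile $s$ and $\delta\in\{0,1\}$, let
\[
\code_{s,\delta}=\lr{b}\lr{a}^{2s+\delta}[a]\bot.
\]
Actions are deterministic, so distinct codes are incompatible in every run model. In $\F(\M_\tau)$, the point $w_\rho c(k,n+2)$ satisfies $\code_{\tau(k,n),\bar k}$.

We write composition of programs as juxtaposition. The main histories are partitioned by the seven programs
\[
a^*,\qquad(aa)^*a^\delta b,\qquad(aa)^*a^\delta ba,\qquad C_\delta=(aa)^*a^\delta baaa^*\qquad(\delta=0,1).
\]
On each such program $\pi$, the functions $B_1^\rho$ and $B_2$ have constant values, which we denote by $B_1^\rho(\pi)$ and $B_2(\pi)$. With $\pi$ ranging over these seven programs, define
\begin{align*}
\mathit{Main}_\rho&=[a^*]\lr{b}\top\wedge\bigwedge_\pi[\pi]\big(\lr{a}\top\wedge o_1(B_1^\rho(\pi))\wedge o_2(B_2(\pi))\big),\\
\mathit{Hor}_\rho&=[C_\rho]\bigwedge_{(s,s')\notin H}\big(\code_{s,\rho}\to[a]\K_1\neg\code_{s',1-\rho}\big),\\
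\mathit{Ver}&=\bigwedge_{\delta\in\{0,1\}}[C_\delta]\bigvee_{(s,s')\in V}\big(\K_2\code_{s,\delta}\wedge[a]\code_{s',\delta}\big),\\
\Phi&=\mathit{Main}_0\wedge\mathit{Hor}_0\wedge\mathit{Ver}\wedge\hK_2(\mathit{Main}_1\wedge\mathit{Hor}_1),\\
\mathit{Rec}&=[baaa^*]\lr{a^*}\code_{1,0}.
\end{align*}

\begin{lemma}\label{lem:tiling}
(a) If $\tau$ is a tiling, then $\Phi$ holds at $w_0$ in $\F(\M_\tau)$. If $\tau$ is periodic in both directions, then an isomorphic run model arises from a finite game and two initial worlds.

(b) If $\Phi$ is satisfiable, then there is a tiling.

(c) $\Phi\wedge\mathit{Rec}$ is satisfiable iff there is a tiling with $\tau(0,n)=1$ for infinitely many $n$.
\end{lemma}
\begin{proof}
(a) $\mathit{Main}_\rho$ holds at $w_\rho$ by construction, and $\mathit{Ver}$ holds at $w_0$ by Lemma~\ref{lem:classes}(a). For $\mathit{Hor}_\rho$, let $\bar k=\rho$. By Lemma~\ref{lem:classes}(b), the $\sim_1$-class of $w_\rho c(k,n+3)$ consists of that point, whose code has second index $\rho$, and $w_\rho c(k+1,n+2)$, whose code is $\code_{\tau(k+1,n),1-\rho}$. Since $(\tau(k,n),\tau(k+1,n))\in H$, the formula holds at $w_\rho$.

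If $\tau$ has an even period $N$ in both directions, identify main states by counting $k$ modulo $N$ and, for $n\geq2$, counting $n-2$ modulo $N$. This respects $R$ and $O$, so the finite quotient generates the same run model up to isomorphism.

(b) Let $\Phi$ hold at an initial world $w_0$ of an arbitrary run model. Choose $w_1\sim_2w_0$ satisfying $\mathit{Main}_1\wedge\mathit{Hor}_1$. By $\mathit{Main}_\rho$, every main history $h$ is executable from $w_\rho$, and at $w_\rho h$ players 1 and 2 receive $B^\rho_1(h)$ and $B_2(h)$. Hence (\ref{eq:run}) and $a\tot_1b$ give
\[
w_0h\sim_2w_1h,\qquad\text{and}\qquad w_\rho c(k,n+3)\sim_1w_\rho c(k+1,n+2)\quad\text{if }\bar k=\rho.
\]
By $\mathit{Ver}$, there is a unique tile $\tau(k,n)$ such that $\code_{\tau(k,n),\bar k}$ holds at both $w_0c(k,n+2)$ and $w_1c(k,n+2)$. The same formula gives $(\tau(k,n),\tau(k,n+1))\in V$. Applying $\mathit{Hor}_\rho$ at $w_\rho$, with $\rho=\bar k$, gives $(\tau(k,n),\tau(k+1,n))\in H$.

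(c) In both constructions, $\mathit{Rec}$ holds at $w_0$ iff $\tau(0,n)=1$ for infinitely many $n$.
\end{proof}

\subsection{Non-axiomatizability and non-regularity}

\begin{theorem}\label{thm:wild}
If $\U$ is not tame, then validity is $\Pi^1_1$-complete. Hardness holds for formulas without tests and of knowledge depth at most 2.
\end{theorem}
\begin{proof}
Hardness follows from Lemma~\ref{lem:tiling}(c) and (T1). By Proposition~\ref{prop:sound} and Theorem~\ref{thm:omega}, a formula is valid iff it belongs to every set that contains the axioms of \SIGw\ and is closed under its rules. This is a $\Pi^1_1$ condition.
\end{proof}

\begin{proposition}\label{prop:finite}
If $\U$ is not tame, then the set of formulas valid over finite games with finite epistemic models is not recursively enumerable.
\end{proposition}
\begin{proof}
We first check that truth is decidable for finite $\G$ and $\M$, by the method of \cite{Mey98}. View $\F(\M)$ as a step frame with $\lambda(x)=f(x)$ and $\lambda_a(x)=R(f(x),a)$. Labels determine successor labels here. So by Lemma~\ref{lem:types}(b), the $r$-type of $xa$ is computable from that of $x$. Starting from level 0, we can thus compute the finite graph of the $r$-types that occur, with its action transitions.

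By induction on formulas, the truth of a formula of knowledge depth at most $r$ depends only on the $r$-type and can be computed from it. For $\K_i$, inspect the $(r-1)$-types in the class. For a program, evaluate it on the finite graph.

Hence the set of finitely satisfiable formulas is recursively enumerable. By Lemma~\ref{lem:tiling} it contains $\Phi$ when there is a periodic tiling, and omits $\Phi$ when there is no tiling. By (T2) it is undecidable. So its complement is not recursively enumerable.
\end{proof}

Call a run model \emph{regular} if its points fall into finitely many classes under epistemic bisimilarity, that is, bisimilarity for the relations $\sim_i$ and the atoms. If $\M$ is finite and its successive updates eventually cycle up to bisimulation, then $\F(\M)$ is regular. Li and Wang \cite[Section 6]{LW15} ask whether their run models are always regular.

\begin{proposition}\label{prop:reg}
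If $\U$ is not tame, then some finite game with a two-world epistemic model has a non-regular run model.
\end{proposition}
\begin{proof}
Let $\tau$ be the tiling by a single tile. By Lemma~\ref{lem:tiling}(a), $\F(\M_\tau)$ arises from a finite game. For $N\geq3$, let $\Delta_N$ be the least number of $\sim_1$- and $\sim_2$-steps leading from $w_0c(0,N-1)$ to a point where $p^b_1$ is false. This number is invariant under epistemic bisimilarity.

On level $N$, the points $w_\rho c(k,n)$ with $k\leq N-3$ have $n\geq2$ and satisfy $p_1^b$. By Lemma~\ref{lem:classes}, a step from such a point stays within the columns and changes $k$ by at most one. Hence $\Delta_N\geq N-2$.

The same lemma lets us pass from column $k\leq N-3$ to column $k+1$, by moving to the world $w_{\bar k}$ and then taking a $\sim_1$-step. So we can reach $w_\rho c(N-2,1)$ with $\rho=N\bmod2$. This history is $\rho$-marked, so $p^b_1$ is false there. Thus the numbers $\Delta_N$ are finite and unbounded, and there are infinitely many bisimilarity classes.
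\end{proof}

Together with soundness, Theorems~\ref{thm:omega}, \ref{thm:tame} and~\ref{thm:wild} give the classification.

\begin{theorem}\label{thm:main}
For all $\Ag$, $\Act$, $\BP$ and $\U$, the system \SIGw\ is sound and strongly complete for \LDELs, and the following are equivalent:
\begin{enumerate}
\item there is only one player, or $\U$ hides no choice;
\item \SIGs\ proves exactly the valid formulas;
\item validity is decidable;
\item the valid formulas are recursively enumerable.
\end{enumerate}
If these conditions fail, then validity is $\Pi^1_1$-complete.
\end{theorem}

\section{Conclusions and future work}\label{sec:con}

Without iteration, one schema of axioms serves every observation model. With iteration, the observation models divide into two classes. For tame ones the expected axioms suffice. For all others no recursive axiomatization exists, and completeness is recovered by an infinitary rule.

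We leave several questions open.
\begin{itemize}
\item Our decision procedure for tame $\U$ is non-elementary, and we have not determined the exact complexity for each $\U$.
\item Theorem~\ref{thm:tame} allows infinite games, and by Example~\ref{ex:fmp} the logic of finite games is different. Is that logic decidable for tame $\U$?
\item Our model construction uses initial uncertainty freely. Which logics arise when there is a single initial world?
\item Proposition~\ref{prop:reg} gives a sufficient condition for non-regular run models to exist. We do not claim that it is necessary.
\end{itemize}

\end{document}
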